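# Limits to Improving the Scalar Reduction of Polynomial Delay Systems: Upper Bounds on Boundedness and Stability Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinsky's scalar auxiliary equation certifies a ball of history functions that generate bounded solutions of a vector delay system. This paper bounds how far any method can enlarge that ball. We consider polynomial systems in which every nonlinear term is delayed, and whose leading form $P$ has constant coefficients and carries the shortest delay, a constant $h>0$. The undelayed linear part is bounded and is either scalar or analytic in a strip around the time axis. We bound the volume of the set of all constant histories with bounded solutions in terms of the resultant of $P$.

Suppose that $P$ is Gaussian, the other terms are linear with a stability margin, and the certified ball is computed from the norm of $P$. Then, with probability at least $1-2e^{-n}$, this set has no more volume than the certified ball dilated by a factor independent of the dimension $n$ and of the degree. For $\dot x=-\lambda x+P(x(t-h))$ with cubic Gaussian $P$, the factor is at most $8/\sqrt{1-e^{-\lambda h}}$ with probability tending to one as $n\to\infty$.

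A second bound allows degenerate and time-varying leading terms, and holds for most values of one coefficient. For odd degrees, examples show that the resultant bound has the right order in the delay and has no delay-free analogue.

**Keywords.** Delay nonlinear systems, Boundedness/stability regions, Scalar auxiliary equation, Conservatism, Resultant, Transfinite diameter, Random polynomial systems.

## 1. Introduction

Most estimates of the boundedness or stability region of a nonlinear delay system are inner estimates, obtained for instance from Lyapunov–Krasovskii functionals [11]. Pinsky [12], extending work with Koblik on ODEs [14], obtains such an estimate from a scalar delay equation whose solutions dominate the norms of the vector solutions. The outcome is a ball of history functions. In the simulations of [12], which concern a planar system with a delayed cubic term, this ball is close in size to the largest disk inside the region of constant histories with bounded solutions.

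The reduction discards all information about the direction of the nonlinear force, so one might expect its accuracy to deteriorate as the dimension grows. A later refinement by successive approximations [13] produces larger regions in simulations. Deciding how much such refinements can gain requires upper bounds on the true region.

Such bounds have been obtained numerically for individual systems, through simulation and bifurcation analysis [17], [18]. For large delay-free systems with Gaussian Taylor coefficients, Fedeli, Fyodorov and Ipsen [8] found the radius beyond which the mean number of equilibria is exponentially large. They left its relation to the basin of attraction as a heuristic. We are not aware of an earlier dimension-independent comparison between a certified ball and the volume of the true region of a typical polynomial delay system.

This paper derives such a comparison. If all nonlinear terms are delayed, the method of steps makes the solution a polynomial in a constant history, and only the leading form $P$ of the nonlinearity enters the top-degree part of this polynomial. We estimate the resultant of that part and apply a formula of DeMarco and Rumely [6]. Their computation of the transfinite diameter of a filled Julia set is the discrete-time prototype of our argument. This gives an explicit volume bound when $P$ is autonomous and carries the shortest delay, which is constant, and the linear part is bounded and either scalar or analytic in a strip.

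We then show that, outside an event of exponentially small probability, the normalized resultant of a Gaussian form is comparable with its norm, uniformly in the dimension. The norm determines the certified ball and the resultant bounds the whole region. For such systems, when the remaining terms are linear with a stability margin, no method can improve the volume radius of the certified region by more than a dimension-independent factor, whatever shape of region it uses.

Section 2 collects the notation and tools and defines the systems. Section 3 proves the volume bound, and Section 4 applies it to random systems. Section 5 treats degenerate and time-varying nonlinearities by varying one coefficient. Section 6 examines sharpness and the test system of [12], and Section 7 concludes.

## 2. Notation, Preliminaries, and the Class of Systems

**2.1. Notation.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$ and for the induced matrix norm. The supremum norm of a history is $\|\varphi\|$, and $\gamma$ is Euler's constant. Let $B^n$ be the unit ball of $\mathbb R^n$. The *volume radius* of $E\subset\mathbb R^n$ is $(\operatorname{vol}E/\operatorname{vol}B^n)^{1/n}$. Put

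$$\Theta_n=\frac{2\pi}{\sqrt n\,(\operatorname{vol}B^n)^{1/n}}.$$

The inscribed cube shows that $\Theta_n\le\pi$, and Stirling's formula gives $\Theta_n^2\to2\pi/e$.

A *form* of degree $D$ is a homogeneous polynomial map $\mathbb C^n\to\mathbb C^n$ of that degree. For a form $P$ of degree $k$ with real coefficients, set

$$b=\|P\|=\max_{x\in\mathbb R^n,\,|x|=1}|P(x)|,\qquad \beta=2^{k/2}b.$$

By Banach's theorem [1], the symmetric $k$-linear map associated with $P$ also has norm $b$. Hence, for $z\in\mathbb C^n$ and $x,y\in\mathbb R^n$,

$$|P(z)|\le\beta|z|^k,\qquad |P(x)-P(y)|\le kb\max(|x|,|y|)^{k-1}|x-y|. \tag{2.1}$$

**2.2. Preliminaries.** The resultant $\operatorname{Res}\Phi$ of a form of degree $D$ is a polynomial in its coefficients, homogeneous of degree $D^{n-1}$ in each component. It vanishes exactly when $\Phi$ has a nonzero complex root. For linear functionals $\ell_i$ it satisfies $\operatorname{Res}(\ell_1^D,\dots,\ell_n^D)=\det(\ell_1,\dots,\ell_n)^{D^n}$; see [9, Ch. 13]. We use two normalizations:

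$$\varrho(\Phi)=|\operatorname{Res}\Phi|^{1/(nD^n)},\qquad \Delta=\Delta(P)=n^{-(k-1)/2}\,|\operatorname{Res}P|^{1/(nk^{n-1})}. \tag{2.2}$$

Thus $\varrho(c\Phi)=|c|^{1/D}\varrho(\Phi)$ and $\Delta(cP)=|c|\Delta(P)$. For a linear map, $\Delta$ would be $|\det|^{1/n}$.

For a bounded set $E\subset\mathbb C^n$, let $\operatorname{VDM}_D(E)$ be the supremum of $|\det(z_i^\alpha)|$. Here $\alpha$ runs over the multi-indices of degree at most $D$, and the $z_i$ are equally many points of $E$. With $l_{n,D}=\binom{n+D}{n+1}$, the *transfinite diameter* is

$$d(E)=\lim_{D\to\infty}\operatorname{VDM}_D(E)^{1/(n\,l_{n,D})}.$$

The limit exists, is monotone in $E$, and equals $M$ for the closed polydisc $\mathbb D_M$ of radius $M$; see [6].

**Statement** (DeMarco and Rumely [6, Theorem 1.1]). Let $X:\mathbb C^n\to\mathbb C^n$ be a polynomial map of degree $D$ whose leading form $\Phi$ has nonzero resultant. Then, for every bounded set $E$,

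$$d(X^{-1}E)=d(E)^{1/D}/\varrho(\Phi). \tag{2.3}$$

From now on $k\ge2$, and $P^{\circ j}$ is the $j$-th iterate of $P$. Define

$$N_0=0,\quad N_j=kN_{j-1}+1=\frac{k^j-1}{k-1},\qquad c_0=1,\quad c_j=\frac{c_{j-1}^k}{N_j}.$$

**Lemma 1.** (a) If a form of degree $D$ satisfies $|\Phi(z)|\le M|z|^D$ on $\mathbb C^n$, then $\varrho(\Phi)\le\sqrt n\,M^{1/D}$.

(b) If $\Delta>0$, then $\varrho(P^{\circ j})\to\sqrt n\,\Delta^{1/(k-1)}$, and $\Delta\le\beta$.

**Proof.** For (a), we may assume that $\operatorname{Res}\Phi\ne0$. The inclusion $\mathbb D_{1/\sqrt n}\subset\Phi^{-1}\mathbb D_M$ and (2.3) give the claim.

For (b), note that no iterate of $P$ has a nonzero root. Apply (2.3) to $E_j=(P^{\circ j})^{-1}\mathbb D_1$ and to $E_{j+1}=P^{-1}E_j$. This gives $\varrho(P^{\circ(j+1)})=\varrho(P)\varrho(P^{\circ j})^{1/k}$, so the limit is $\varrho(P)^{k/(k-1)}=\sqrt n\,\Delta^{1/(k-1)}$. Since $|P^{\circ j}(z)|\le\beta^{N_j}|z|^{k^j}$, part (a) now yields $\Delta\le\beta$. □

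The next lemma is a multivariate version of an inequality of Pólya [15]; related inequalities for another capacity appear in [3]. We need only that its constant is independent of $n$. A proof is given in the Appendix.

**Lemma 2.** Every compact set $E\subset\mathbb R^n$ satisfies $(\operatorname{vol}E)^{1/n}\le2\pi\,d(E)$.

**Lemma 3.** The limit $\kappa_k=\lim_j c_j^{-1/N_j}$ exists. Moreover, $\kappa_k<3$ for all $k\ge2$, and $\kappa_3<2$.

**Proof.** The recursion gives $-k^{-j}\ln c_j=\sum_{i=1}^jk^{-i}\ln N_i$. Since $N_1=1$ and $N_i\le k^i/(k-1)$,

$$\ln\kappa_k=(k-1)\sum_{i\ge2}\frac{\ln N_i}{k^i}\le\frac{\ln k}{k}+\frac{\ln k}{k-1}-\frac{\ln(k-1)}k.$$

The right side is at most $1/e+\ln2<\ln3$. For $k=3$ it is less than $0.685<\ln2$. □

**2.3. The Equation and Definitions.** We study

$$\dot x=A(t)x+P(x(t-h))+Q\big(t,x(t-h_1(t)),\dots,x(t-h_m(t))\big),\quad t\ge0, \tag{2.4}$$

with $x(t)\in\mathbb R^n$ and a continuous history $\varphi$ on $[-\bar h,0]$. The matrix $A$ and the delays $h_i$ are continuous, and $0<h\le h_i(t)\le\bar h$. The map $P$ is a real form of degree $k$. The map $Q$ is a polynomial of degree less than $k$ in the delayed variables, with coefficients continuous in $t$; it may contain a forcing term. The method of steps gives a unique solution on $[0,\infty)$.

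**Definition 1.** The *boundedness region* $\mathcal B$ consists of all $\xi\in\mathbb R^n$ for which the constant history $\xi$ generates a bounded solution. Its volume radius is denoted by $V$. The *boundedness radius* $R$ is the supremum of the $\rho\ge0$ such that every history with $\|\varphi\|<\rho$ generates a bounded solution.

Clearly $R\le V$. Since convergent solutions are bounded, upper bounds on $R$ and $V$ also apply to the radius and the region of attraction. Regions of constant histories are the ones simulated in [12] and [13].

**Definition 2.** The matrix $A$ has *time scale* $\delta\in(0,h]$ if one of the following holds:

1. $A(t)=p(t)I$ with $p(t)\ge-1/\delta$.
2. $A$ extends holomorphically to the complex $\delta$-neighborhood of $[0,\infty)$, and $|A|\le1/\delta$ there.

Constant matrices have a time scale. So do matrices whose entries are finite sums of constants, sinusoids and decaying exponentials, as in [12, Section 6].

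**Definition 3.** Equation (2.4) has *margin* $\lambda>0$ if $Q=\sum_iB_i(t)x(t-h_i(t))$ and there is a continuous scalar function $p$ with

$$p(t)+|A(t)-p(t)I|+\sum_i|B_i(t)|\le-\lambda,\quad t\ge0. \tag{2.5}$$

In this case the auxiliary equation of [12], with the linear part split as in Section 6 of that paper, is

$$\dot y=\big(p+|A-pI|\big)y+\sum_i|B_i|\,y(t-h_i(t))+b\,y^k(t-h). \tag{2.6}$$

It certifies the ball of radius

$$r=(\lambda/b)^{1/(k-1)}. \tag{2.7}$$

Indeed, let $\|\varphi\|<\rho<r$. At the first time when $y$, or $|x|$, reached $\rho$, its derivative would be at most $-\lambda\rho+b\rho^k<0$, which is impossible. Thus $r\le R\le V$, and our task is to bound $V/r$.

## 3. Volume of the Boundedness Region

This section bounds $V$ by following the top-degree part of the solution through the method of steps. Let $W$ be the transition matrix of $\dot x=A(t)x$, and put

$$W_j(\tau,u)=W\big((j-1)h+\tau,\,(j-1)h+u\big).$$

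**Lemma 4.** For $j\ge1$ and $\tau\in[0,h]$, the value $x((j-1)h+\tau)$ of the solution with constant history $\xi$ is a polynomial in $\xi$ of degree at most $k^j$. Its homogeneous part of degree $k^j$ is $\Phi_j(\tau,\xi)$, where

$$\Phi_0(\tau,\xi)=\xi,\qquad \Phi_j(\tau,\xi)=\int_0^\tau W_j(\tau,u)\,P\big(\Phi_{j-1}(u,\xi)\big)\,du. \tag{3.1}$$

**Proof.** Suppose that, for $t\le(j-1)h$, the solution is a polynomial in $\xi$ of degree at most $k^{j-1}$ with coefficients continuous in $t$. This holds for $j=1$. Apply variation of parameters on $[(j-1)h,jh]$, where all delayed arguments are at most $(j-1)h$.

The initial-value term has degree at most $k^{j-1}$, and the term containing $Q$ has degree at most $(k-1)k^{j-1}$. Only the term containing $P$ can reach degree $k^j$, and its part of that degree is (3.1). □

Let $\mathcal B_M$ be the compact set of those $\xi$ for which $|x(t)|\le M$ for all $t\ge0$. Choose $\tau_j\in[0,h]$ with $\operatorname{Res}\Phi_j(\tau_j,\cdot)\ne0$. The polynomial map $\xi\mapsto x((j-1)h+\tau_j)$ sends $\mathcal B_M$ into $\mathbb D_M$. Therefore Lemma 2 and (2.3) give

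$$(\operatorname{vol}\mathcal B_M)^{1/n}\le\frac{2\pi M^{1/k^j}}{\varrho(\Phi_j(\tau_j,\cdot))}.$$

Letting $j\to\infty$ and then $M\to\infty$, we obtain

$$V\le\frac{\Theta_n\sqrt n}{\liminf_j\varrho(\Phi_j(\tau_j,\cdot))}. \tag{3.2}$$

It remains to find times at which the resultant is large.

**Theorem 1.** Consider (2.4) with $\Delta=\Delta(P)>0$.

(a) If $A(t)=p(t)I$ and $p(t)\ge-\mu$ for some $\mu>0$, then

$$V\le\Theta_n\left(\frac{\kappa_k\,\mu}{(1-e^{-\mu h})\,\Delta}\right)^{1/(k-1)}. \tag{3.3}$$

(b) If $A$ has time scale $\delta$, then, with $\Lambda=1+\ln(\beta/\Delta)\ge1$,

$$V\le\Theta_n\left(\frac{70\,\Lambda^2}{\delta\,\Delta}\right)^{1/(k-1)}. \tag{3.4}$$

Neither bound depends on $Q$ or on the delays $h_i$.

**Proof.** (a) By (3.1), $\Phi_j(\tau,\cdot)=a_j(\tau)P^{\circ j}$, where $a_0=1$ and

$$a_j(\tau)\ge\int_0^\tau e^{-\mu(\tau-u)}a_{j-1}(u)^k\,du\ge0.$$

Put $w(\tau)=(1-e^{-\mu\tau})/\mu$. Since $w'=1-\mu w$, we have $(w^N)'+\mu w^N\le Nw^{N-1}$ for $N\ge1$. Hence

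$$w(\tau)^N\le N\int_0^\tau e^{-\mu(\tau-u)}w(u)^{N-1}du.$$

Induction gives $a_j\ge c_jw^{N_j}$. By Lemmas 1 and 3,

$$\liminf_j\varrho(\Phi_j(h,\cdot))\ge\sqrt n\,\big(w(h)\Delta/\kappa_k\big)^{1/(k-1)},$$

and (3.2) yields (3.3).

(b) In the first case of Definition 2, apply (a) with $\mu=1/\delta$ and use $3/(1-e^{-1})<70$.

In the second case, $\Phi_j$ need not be a multiple of $P^{\circ j}$, and we compare the two through complex time. For complex $|\tau|<\delta$, define $\Psi_0(\tau,z)=z$ and

$$\Psi_j(\tau,z)=\int_0^1N_js^{N_j-1}\,W_j(\tau,s\tau)\,P\big(\Psi_{j-1}(s\tau,z)\big)\,ds.$$

The substitution $u=s\tau$ in (3.1) shows that $\Phi_j=c_j\tau^{N_j}\Psi_j$ for $0\le\tau<\delta$. The coefficients of $\Psi_j$ are holomorphic in $\tau$, and $\Psi_j(0,\cdot)=P^{\circ j}$. Gronwall's inequality along a radius gives $|W_j(\tau,s\tau)|\le e$. Consequently, by (2.1) and induction,

$$|\Psi_j(\tau,z)|\le(e\beta)^{N_j}|z|^{k^j}.$$

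The resultant of $\Psi_j(\tau,\cdot)$ is holomorphic in $\tau$, so the function

$$\psi_j(\tau)=\ln\varrho(\Psi_j(\tau,\cdot))-\ln\big(\sqrt n\,(e\beta)^{N_j/k^j}\big)$$

is subharmonic in the disc $|\tau|<\delta$. Lemma 1 gives $\psi_j\le0$ and $\psi_j(0)\to-\Lambda/(k-1)$.

Slit the disc along $[\eta\delta,\delta)$, where $\eta=1/(4\Lambda^2)$. The harmonic measure of the slit at the origin is $\omega=1-\frac4\pi\arctan\sqrt\eta$. The two-constants theorem then gives

$$\psi_j(0)\le\omega\sup_{[\eta\delta,\delta)}\psi_j;$$

see [16, Ch. 4] for both facts. Choose a real $\tau_j\in[\eta\delta,\delta)$ with $\psi_j(\tau_j)\ge\psi_j(0)/\omega-1/j$.

Since $1-\omega\le2/(\pi\Lambda)\le2/\pi$, we have $\Lambda/\omega\le\Lambda+2/(\pi-2)$. Also $e\beta e^{-\Lambda}=\Delta$. It follows that

$$\liminf_j\varrho(\Phi_j(\tau_j,\cdot))\ge\sqrt n\left(\frac{\eta\delta}{\kappa_k}\,e\beta\,e^{-\Lambda/\omega}\right)^{\frac1{k-1}}\ge\sqrt n\left(\frac{\delta\Delta}{12\,e^{2/(\pi-2)}\Lambda^2}\right)^{\frac1{k-1}}.$$

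As $12e^{2/(\pi-2)}<70$, inequality (3.2) completes the proof. □

Lemma 4 is unchanged if the history is $\varphi_0+\xi$ with a fixed continuous $\varphi_0$. Thus Theorem 1 bounds every section of the infinite-dimensional boundedness region that is parallel to the constant histories.

## 4. Accuracy of the Scalar Reduction for Typical Systems

Formulas (2.7) and (3.4) have the same structure, with the norm $b$ in one and the normalized resultant $\Delta$ in the other. This section compares these two quantities for random forms. Let

$$G_i(x)=n^{-1/2}\sum_{j_1,\dots,j_k=1}^ng_{ij_1\dots j_k}\,x_{j_1}\cdots x_{j_k},\quad i=1,\dots,n,$$

with independent standard real Gaussian coefficients. This is the homogeneous case of the model in [8]. We take

$$P=P_0+\sigma G, \tag{4.1}$$

where $\sigma>0$ and $P_0$ is an arbitrary fixed real form of degree $k$.

**Lemma 5.** For $t>0$, $\ \mathbb P\big(\|G\|>1+\sqrt k+t\big)\le e^{-nt^2/2}$.

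**Proof.** This is a standard Gaussian comparison. For unit vectors $u,x$, the process $\sqrt n\langle u,G(x)\rangle$ has mean square increments

$$2-2\langle u,u'\rangle\langle x,x'\rangle^k\le|u-u'|^2+k|x-x'|^2.$$

The right side is the mean square increment of $\langle g',u\rangle+\sqrt k\langle g'',x\rangle$, where $g',g''$ are independent standard Gaussian vectors. The Sudakov–Fernique inequality [19] gives $\mathbb E\|G\|\le1+\sqrt k$. Since $\|G\|$ is $n^{-1/2}$-Lipschitz in the coefficients $g$, Gaussian concentration [19] gives the claim. □

The next proof exchanges the components of $P$, one at a time, for powers of linear functionals. It relies on Poisson's product formula, which is used in a similar way in computations of heights of resultants; cf. [4].

**Lemma 6.** Let $P$ be given by (4.1).

(a) For all $n$ and $k$, $\ \mathbb P(\sigma/\Delta>14^k)\le e^{-n}$.

(b) For fixed $k$ and $T>2e^{k/2-(k-1)\gamma/2}$, $\ \mathbb P(\sigma/\Delta>T)\to0$ as $n\to\infty$.

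**Proof.** Fix $0<q\le1/k$. Put $U=\sqrt n\,P/\sigma$ and $D=k^{n-1}$. The components $U_i$ are independent.

For a unit vector $\zeta\in\mathbb C^n$, the real and imaginary parts of $U_i(\zeta)$ are Gaussian, and their variances sum to one. One of them therefore has variance at least $1/2$. Shifting a centered Gaussian variable can only decrease its negative absolute moments. Hence

$$\mathbb E|U_i(\zeta)|^{-q}\le K_q:=\Gamma\big(\tfrac{1-q}2\big)/\sqrt\pi. \tag{4.2}$$

Now fix all but one of the components of a form of degree $k$. As a polynomial in the remaining component $u$, the resultant factors as

$$\operatorname{Res}=c\prod_{\nu=1}^Du(\zeta_\nu),\qquad|\zeta_\nu|=1. \tag{4.3}$$

To see this, suppose first that the fixed components have finitely many common projective zeros $\zeta$. The resultant is then a homogeneous polynomial of degree $D$ in $u$ that vanishes exactly on the hyperplanes $u(\zeta)=0$, which gives (4.3). If there are infinitely many common zeros, it vanishes identically and $c=0$.

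For $u=U_i$, Hölder's inequality and (4.2) give

$$\mathbb E|\operatorname{Res}|^{-q/D}\le|c|^{-q/D}K_q.$$

Let $\ell_1,\dots,\ell_n$ be linear functionals with standard complex Gaussian coefficients, all independent of each other and of $U$. Then $\mathbb E\ln|\ell_i(\zeta_\nu)|=-\gamma/2$. For $u=\ell_i^k$, Jensen's inequality therefore gives

$$\mathbb E|\operatorname{Res}|^{-q/D}\ge|c|^{-q/D}e^{qk\gamma/2}.$$

So the expectation with $U_i$ is at most $K_qe^{-qk\gamma/2}$ times the expectation with $\ell_i^k$. This remains true when $c=0$, as both are infinite. Making the $n$ replacements in turn, each time conditionally on the other components, we obtain

$$\mathbb E|\operatorname{Res}U|^{-q/D}\le\big(K_qe^{-qk\gamma/2}\big)^n\,\mathbb E|\det(\ell_1,\dots,\ell_n)|^{-qk}.$$

The squared modulus of this determinant is distributed as a product of independent Gamma variables with shapes $1,\dots,n$ and unit scale [10]. By (2.2), $|\operatorname{Res}U|^{1/(nD)}=n^{k/2}\Delta/\sigma$. Writing $s=qk/2\le1/2$, we conclude that

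$$\mathbb E(\sigma/\Delta)^{qn}\le\big(K_qe^{-s\gamma}n^s\big)^n\prod_{j=1}^n\frac{\Gamma(j-s)}{\Gamma(j)}. \tag{4.4}$$

For (a), take $q=1/k$. Induction using $1-s/j\le(1+1/j)^{-s}$ gives $\Gamma(j-\frac12)/\Gamma(j)\le\sqrt{\pi/j}$. Also $K_q\le K_{1/2}<2.05$ and $n!\ge(n/e)^n$. The right side of (4.4) is thus at most

$$\big(2.05\,e^{-\gamma/2}\sqrt{\pi e}\,\big)^n<5^n.$$

Markov's inequality bounds the required probability by $(5/14)^n\le e^{-n}$.

For (b), use $j^s\Gamma(j-s)/\Gamma(j)\to1$. For fixed $q$, the $(qn)$-th root of the right side of (4.4) tends to $K_q^{1/q}e^{k(1-\gamma)/2}$. Since $\Gamma'(\frac12)/\Gamma(\frac12)=-\gamma-2\ln2$, we have $K_q^{1/q}\to2e^{\gamma/2}$ as $q\to0$. Choose $q$ so that the former limit is less than $T$, and apply Markov's inequality. □

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $P$ be given by (4.1), and put $S=1+\|P_0\|/\sigma$. With probability at least $1-2e^{-n}$, every equation (2.4) with this $P$ in which $A$ has time scale $\delta$ satisfies

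$$V\le C\left(\frac{\ln^2(eS)}{\sigma\delta}\right)^{1/(k-1)}. \tag{4.5}$$

On the same event, every such equation that also has margin $\lambda$ satisfies

$$r\le R\le V\le C\left(\frac{S\ln^2(eS)}{\lambda\delta}\right)^{1/(k-1)}r. \tag{4.6}$$

**Proof.** By Lemmas 5 and 6, with the stated probability $\|G\|\le3+\sqrt k$ and $\Delta\ge14^{-k}\sigma$. On this event $b\le(3+\sqrt k)S\sigma$, and so

$$\Lambda\le\ln(eS)+k\ln(14\sqrt2)+\ln(3+\sqrt k)\le5k\ln(eS).$$

Substitute these estimates into (3.4) and (2.7). The remaining numerical factor is at most $\pi\big(1750\,k^2\,14^k(3+\sqrt k)\big)^{1/(k-1)}$, which is bounded over $k\ge2$. □

For $P_0=0$ we have $S=1$. For $A=-\lambda I$ we may take $1/(\lambda\delta)=\max(1,1/(\lambda h))$. In high dimension the constant can be made explicit.

**Corollary 1.** Consider $\dot x=-\lambda x+\sigma G(x(t-h))$ with $k=3$. With probability tending to one as $n\to\infty$, simultaneously for all $\lambda,\sigma,h>0$,

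$$r\le R\le V\le\frac{8\,r}{\sqrt{1-e^{-\lambda h}}}.$$

**Proof.** By (3.3) and (2.7),

$$(1-e^{-\lambda h})(V/r)^2\le\Theta_n^2\,\kappa_3\,\|G\|/\Delta(G).$$

By Lemmas 3, 5 and 6(b), with probability tending to one the right side lies below any fixed number greater than

$$\frac{2\pi}e\cdot2\cdot(1+\sqrt3)\cdot2e^{3/2-\gamma}=63.56\ldots$$

In particular, it lies below $64$. □

These results use the best majorant, $|P(x)|\le b|x|^k$. The Appendix of [12] uses instead the sum $b_1$ of the absolute values of the coefficients. The form $G$ has $n\binom{n+k-1}k$ independent centered Gaussian coefficients, with variances between $1/n$ and $k!/n$. For fixed $k$, Chebyshev's inequality shows that $b_1$ has order $n^{k+1/2}$ with probability tending to one. Meanwhile $b$ has order one, by Lemma 5 and because $|G(x)|\to1$ in probability at a fixed unit vector.

Hence, for $P=G$, replacing $b_1$ by $b$ enlarges the certified radius by a factor of order $n^{(2k+1)/(2k-2)}$. Under the assumptions of (4.6), all further improvements together contribute a factor that is bounded in $n$.

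## 5. Degenerate and Time-Varying Nonlinearities

This section removes the assumptions on the resultant, on analyticity, and on the form of the leading terms. The price is that the conclusion holds for most values of one constant coefficient. Consider

$$\dot x=A(t)x+f\big(t,x(t-h_1(t)),\dots,x(t-h_m(t))\big)+s\,\langle v,x(t-h)\rangle^kv. \tag{5.1}$$

Here $|v|=1$, $s\in\mathbb R$, and the delays are as in (2.4). The map $f$ is any polynomial of degree at most $k$ in the delayed variables, with coefficients continuous in $t$. The argument below parallels the computation of the capacity of the Mandelbrot set [7].

**Theorem 3.** Assume that $A$ is continuous and that $|A(t)|\le1/(3\delta)$ for some $\delta\in(0,h]$. Let $\rho>0$. The set of $s$ for which the constant history $\rho v$ generates a bounded solution of (5.1) has Lebesgue measure at most $20/(\delta\rho^{k-1})$.

**Proof.** As in Lemma 4, $x(t)$ is a polynomial in $s$ of degree at most $N_j$ for $t\le jh$. On the $j$-th step, the initial value and the term $f$ contribute degree at most $kN_{j-1}=N_j-1$. The coefficient $a_j(\tau)$ of $s^{N_j}$ in $\langle v,x((j-1)h+\tau)\rangle$ therefore satisfies

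$$a_0=\rho,\qquad a_j(\tau)=\int_0^\tau\langle v,W_j(\tau,u)v\rangle\,a_{j-1}(u)^k\,du.$$

For $0\le u\le\tau\le\delta$ we have $|W_j(\tau,u)-I|\le e^{1/3}-1<0.4$. By induction, $a_j(\tau)\ge c_j(0.6\tau)^{N_j}\rho^{k^j}$ on $[0,\delta]$.

Pólya's theorem [15] states that, for a polynomial of degree $N$ with leading coefficient $a$, the real points where its modulus is at most $M$ form a set of measure at most $4(M/|a|)^{1/N}$. Hence the set of $s$ with $\sup_t|x(t)|\le M$ has measure at most

$$\liminf_j4\left(\frac M{a_j(\delta)}\right)^{1/N_j}\le\frac{4\kappa_k}{0.6\,\delta\rho^{k-1}}\le\frac{20}{\delta\rho^{k-1}}.$$

It remains to let $M\to\infty$. □

To compare this with the scalar reduction, let $f(t,\chi)=\sum_iB_i(t)\chi_i+f_k(t,\chi)$, where (2.5) holds and $|f_k(t,\chi)|\le b\max_i|\chi_i|^k$. For $s=0$, the argument following (2.7) again certifies the radius $r=(\lambda/b)^{1/(k-1)}$.

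**Corollary 2.** Under these assumptions and those of Theorem 3, let $\varepsilon,K>0$. The proportion of $s\in[-\varepsilon b,\varepsilon b]$ for which (5.1) has $R>Kr$ is at most $10/(\varepsilon\lambda\delta K^{k-1})$. In particular, a ball of histories that is valid for all such $s$ has radius at most $\big(10/(\varepsilon\lambda\delta)\big)^{1/(k-1)}r$.

**Proof.** Apply Theorem 3 with $\rho=Kr$, and divide by $2\varepsilon b$. □

## 6. Examples

**6.1. The test system of [12].** Without forcing, this system has the form

$$\dot x=A(t)x+B(t)x(t-h)+b\,[0,\ x_2^3(t-h)]^T,\qquad b>0.$$

Its resultant is zero, but Theorem 3 applies with $v=[0,1]^T$ and $\delta=\min\big(h,1/(3\sup|A|)\big)$.

Let $0<\rho<R$ and $0<s\le b$. The solution with history $\sqrt{s/b}\,\rho v$ is bounded. Multiplied by $\sqrt{b/s}$, it becomes the solution with coefficient $s$ and history $\rho v$. Thus the set in Theorem 3 contains $(0,b]$, and $b\le20/(\delta\rho^2)$. Whenever the system has margin $\lambda$, it follows that

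$$r\le R\le\sqrt{20/(\lambda\delta)}\;r.$$

This holds for every $b$. The factor is independent of $b$, and also of $h$ once $h\ge1/(3\sup|A|)$, in agreement with the simulations in [12].

**6.2. Dependence on the resultant.** Let $T_k$ be the Chebyshev polynomial, and consider $\dot x_i=-\lambda x_i+\lambda T_k(x_i(t-h))$. The cube $[-1,1]^n$ is invariant, and $\Delta=\lambda(2/\sqrt n)^{k-1}$. Hence

$$V\ge\frac2\pi\,\Theta_n(\lambda/\Delta)^{1/(k-1)}.$$

So, for $\lambda h\ge1$, inequality (3.3) is sharp up to an absolute factor for every $n$ and $k$.

**6.3. Dependence on the delay.** Dissipative forms give the matching lower bound for short delays.

**Lemma 7.** Let $A=-\lambda I$, $Q=0$ and $0<\lambda h\le1$. Assume that $\langle x,P(x)\rangle\le-\alpha|x|^{k+1}$ with $\alpha>0$. Then

$$R\ge\frac12\left(\frac{\alpha}{ke^kb^2h}\right)^{1/(k-1)}.$$

**Proof.** The function $u=e^{\lambda t}x$ satisfies $\dot u=g(t)P(u(t-h))$, where $0<g(t)=e^{k\lambda h-(k-1)\lambda t}\le e^k$. Choose $M>0$ with

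$$\eta:=e^kbhM^{k-1}<\frac{\alpha}{kb}\le\frac12,$$

and let $\|\varphi\|\le M/2$. Suppose that $|u|$ first reaches $M$ at time $t_*$. On $[0,t_*]$ we have $|\dot u|\le\eta M/h$. Hence $t_*>h$ and $|u(t_*)-u(t_*-h)|\le\eta M$. By (2.1),

$$\langle u(t_*),\dot u(t_*)\rangle\le g(t_*)(-\alpha+kb\eta)M^{k+1}<0,$$

which is a contradiction. Thus $|x(t)|\le Me^{-\lambda t}$. □

Now let $k$ be odd and $\alpha=(3+\sqrt k)\sigma$, and take $P_0=-2\alpha|x|^{k-1}x$ in (4.1). On the event used in Theorem 2, the form $P$ satisfies the hypothesis of Lemma 7, with $b\le3\alpha$ and $S=7+2\sqrt k$. Lemma 7 and (4.6) then give absolute constants $C_1,C_2>0$ such that, for $A=-\lambda I$ and $Q=0$,

$$C_1(\lambda h)^{-1/(k-1)}\le R/r\le V/r\le C_2(\lambda h)^{-1/(k-1)},\qquad0<\lambda h\le1.$$

So the order in $h$ in Theorems 1 and 2 cannot be improved. For $h=0$, the same form gives a globally asymptotically stable ODE, although $\Delta>0$. A positive delay in the nonlinear terms is therefore essential.

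**6.4. Exceptional systems.** All solutions of

$$\dot x_1=-\lambda x_1,\qquad\dot x_2=-\lambda x_2+b\,x_1^k(t-h)$$

tend to zero. Here $R=\infty$ while $r$ is finite. Thus no bound on $R/r$ holds for all systems, and exceptional sets such as those in Theorem 2 and Corollary 2 are unavoidable.

## 7. Conclusion

For the polynomial delay systems considered here, the norm of the leading form gives an inner ball, and its resultant bounds the volume of the whole region of constant histories with bounded solutions. For Gaussian forms, given a time scale and a margin, the two estimates agree with high probability up to a dilation independent of the dimension. For general polynomial delayed nonlinearities with a bounded linear part, a large ball can be valid only for a small set of values of one leading coefficient.

Two questions remain open. We do not know whether Theorem 2 holds for every bounded continuous $A(t)$. We also do not know whether its growth as $h\to0$, which is necessary for dissipative $P_0$, can be removed when $P_0=0$.

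**Appendix. Proof of Lemma 2.** We show by induction on $n$ that every compact set of positive volume satisfies

$$\operatorname{VDM}_D(E)\ge\big(\operatorname{vol}E/(2\pi)^n\big)^{l_{n,D}}. \tag{A.1}$$

For $n=0$, the set is a point of volume one and both sides equal one. For $n\ge1$, write $x=(x_1,x')$ and let $E_a$ be the section of $E$ at $x_1=a$. Choose distinct numbers $a_0,\dots,a_D$ whose sections have positive $(n-1)$-dimensional volume, and put $q_i(x_1)=\prod_{j>i}(x_1-a_j)$.

The polynomials $q_i(x_1)(x')^\alpha$, with $0\le i\le D$ and $|\alpha|\le i$, arise from the monomial basis by a unitriangular transformation. Place $m_i=\binom{n-1+i}{n-1}$ points in the section at $a_i$. Since $q_i(a_j)=0$ for $j>i$, the evaluation matrix is block triangular. Consequently,

$$\ln\operatorname{VDM}_D(E)\ge\sum_{i<j}m_i\ln|a_i-a_j|+\sum_il_{n-1,i}\ln\frac{\operatorname{vol}E_{a_i}}{(2\pi)^{n-1}}.$$

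Average this inequality over independent $a_i$ with the bounded, compactly supported density $\nu(a)=\operatorname{vol}E_a/\operatorname{vol}E$. Both $\sum_im_i(D-i)$ and $\sum_il_{n-1,i}$ equal $l_{n,D}$. Hence

$$\frac{\ln\operatorname{VDM}_D(E)}{l_{n,D}}\ge\iint\nu(a)\nu(a')\ln|a-a'|\,da\,da'+\int\nu\ln\nu\,da+\ln\frac{\operatorname{vol}E}{(2\pi)^{n-1}}.$$

The one-dimensional logarithmic Hardy–Littlewood–Sobolev inequality [2], [5] states that the sum of the two integrals is at least $-\ln2\pi$, the value attained by the Cauchy density. This proves (A.1). Taking the $(n\,l_{n,D})$-th root and letting $D\to\infty$ proves the lemma. □
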